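# Random Unbiased Perturbations Can Beat Clean Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyubarskaja and Rothenhäusler showed that a random unbiased perturbation (RUP) of strength $\tau$ leaves a local polynomial estimator with an effective sample size $n_{\rm eff}=n/(1+n\tau)$. We ask what becomes of the other $N=n-n_{\rm eff}$ observations. In their partition model, with Gaussian noise, $B_\varepsilon$ noise bins and smoothness $\beta>1$, these observations determine the minimax rate. When $N$ exceeds $B_\varepsilon^{1/\beta}$ by a polylogarithmic factor, the minimax squared error has exact order $(NB_\varepsilon)^{-2\beta/(\beta+1)}$. This range contains the whole regime $n\tau\gtrsim1$, as well as perturbations far too weak to affect a linear smoother. The rate is polynomially faster than the rate for $n$ unperturbed observations, and it is faster than $1/n$. The threshold is sharp up to logarithms. For an explicit range of covariate partitions, crossing it makes the minimax exponent jump directly to the classical value $2\beta/(2\beta+1)$.

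## 1 Introduction

A dataset usually carries traces of where it was collected. One clinic may see unusually many patients whose outcome is slightly above the expected value, and unusually few whose outcome is a little higher still. Another clinic has different irregularities. An analyst who averages outcomes experiences these irregularities as noise that further sampling at the same clinic does not remove. It seems safe to assume that such an analyst would prefer an equally large sample from the target population.

Lyubarskaja and Rothenhäusler [13] model dataset-level noise of this kind by *random unbiased perturbations* of the law of $Y$ given $X$. Their first example is the *partition model*. It cuts the covariate into $B_X$ quantile bins and the error $\varepsilon=Y-f(X)$ into $B_\varepsilon$ quantile bins, and gives each resulting cell a random weight. They bound the squared error of local polynomial estimators by $n_{\rm eff}^{-2\beta/(2\beta+1)}$. They also prove a matching lower bound, for bounded $n\tau$, in a second example, the *correlated noise model*.

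We ask whether a perturbed sample can be more informative than a clean one. In the correlated noise model it cannot, since the perturbed sample can be simulated by adding noise to the clean sample. In the partition model no such simulation is apparent, because the cells depend on $f$.

**Where the information goes.** The weights draw bands of high and low density that run parallel to the graph of $f$. A single observation reveals nothing about them, since the weights average to one. Two observations, however, fall in the same cell more often than they would without the perturbation. The expected number of observations that share their cell with another is of order

$$N:=n-n_{\rm eff}=\frac{n^2\tau}{1+n\tau}.\tag{1}$$

Moving $f$ by $t\le 1/B_\varepsilon$ on a window of length $h$ carries a cell boundary across about $NhB_\varepsilon t$ of these observations. Setting this number equal to one, with $t=h^\beta$, suggests the error $(NB_\varepsilon)^{-\beta/(\beta+1)}$.

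The bands must first be found. This requires knowing $f$ to precision $1/B_\varepsilon$, and the Hölder class has entropy of order $B_\varepsilon^{1/\beta}$ at that precision. One therefore expects a threshold at $N\approx B_\varepsilon^{1/\beta}$.

**Our contributions.** We prove both predictions.

1. **The exact rate.** Above the threshold, an estimator that counts collisions of residuals attains squared error $(NB_\varepsilon)^{-2\beta/(\beta+1)}$ without knowing the weights (Theorem 3.1). The lower bound matches up to constants (Theorem 4.1). The result includes cases where almost every cell is empty.

2. **An all-or-nothing transition.** Below the threshold this rate is unattainable. If $B_X$ is at most an explicit power of $n$, the entire gain disappears (Theorem 4.2). For example, let $\beta=2$ and $B_X\asymp\sqrt n$. The minimax risk has order $n^{-2}$ when $B_\varepsilon\asymp n^{0.99}$, and order $n^{-4/5}$ when $B_\varepsilon\asymp n^{1.01}$.

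**Related work.** The partition model builds on the random cell weights of Jeong and Rothenhäusler [8]. That paper and later work [9, 19] treat the weights as a source of uncertainty. The authors of [13] point out that optimal rates depend on the perturbation mechanism, and their Remark 4.1 anticipates that discreteness can restore the behavior of the unperturbed problem. We know of no earlier minimax rate for the partition model, or of an earlier RUP that improves on the unperturbed rate.

It is classical that jumps in an error density speed up estimation [6]. For errors with a jump at an endpoint of their support, the squared error rate is $n^{-2\beta/(\beta+1)}$ [5, 10, 14]. The last step of our upper bound adapts the covering argument for local polynomials in [14]. General regression bounds for irregular error densities appear in [1], with constants that depend on the number of modes. Here the number of jumps grows polynomially, their sizes and signs are unknown, and there may be more cells than observations. For a single location parameter, [3, 18] study adaptation to irregular densities. In particular, Compton and Valiant [3] use random step densities to show that unknown jumps can be impossible to exploit.

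Counting collisions is familiar from uniformity testing [15], and maximizing them is related to minimum error entropy regression [4]. All-or-nothing transitions were proved for sparse linear regression in [16]. Our proof of the transition combines the second moment method [7] with Khas'minskii's lemma [12] and a form of local nondeterminism [2].

Section 2 describes the model. Sections 3 and 4 give the upper and lower bounds, and Section 5 converts them into explicit exponents. The proofs are in the appendices.

## 2 The Partition Model

We abbreviate $B=B_X$ and $K=B_\varepsilon$, and write $\phi$ and $\Phi$ for the standard normal density and distribution function. Let $\ell=\lceil\beta\rceil-1$. The class $\Sigma(\beta,L)$ consists of the functions on $[0,1]$ with $|f^{(k)}|\le L$ for $0\le k\le\ell$ and $|f^{(\ell)}(x)-f^{(\ell)}(x')|\le L|x-x'|^{\beta-\ell}$.

**Assumption 1.** Under the target law $P_{0,f}$, $X\sim{\rm Unif}[0,1]$ and $Y=f(X)+\varepsilon$, where $\varepsilon\sim P_0^\varepsilon=\mathcal N(0,1)$ is independent of $X$. Moreover $f\in\Sigma(\beta,L)$ with $\beta>1$.

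Let $I_1,\dots,I_B$ be the intervals of length $1/B$ that partition $[0,1]$. We call them *columns*. Put $q_j=\Phi^{-1}(j/K)$ and $J_j=[q_{j-1},q_j)$. Given weights $\xi=(\xi_{bj})$, the perturbed law $P_{\xi,f}$ has density

$$w_{bj}\,\phi(y-f(x))\quad\text{for }x\in I_b,\ y-f(x)\in J_j,\qquad w_{bj}=\frac{\xi_{bj}}{\bar\xi_b},\quad\bar\xi_b=\frac1K\sum_{k=1}^K\xi_{bk}.$$

The data have the mixture law $\bar P^n_f=\mathbb E_\Xi P_{\xi,f}^{\otimes n}$, where $\Xi$ is the law of $\xi$. The statistician knows the model but does not observe $\xi$.

**Assumption 2.** The $\xi_{bj}$ are i.i.d. from a fixed law on $(0,\infty)$ with mean $1$, variance $v>0$, and $\mathbb Ee^{c\xi_{bj}}<\infty$ for some $c>0$.

This includes the ${\rm Exp}(1)$ weights suggested in [13].

**Assumption 3.** For a fixed $\eta\in(0,1)$, $n^\eta\le K\le n^{1/\eta}$ and $1\le B\le n^{1-\eta}$.

All results are stated under Assumptions 1–3 and for sufficiently large $n$. Constants depend only on $\beta$, $L$, $\eta$ and the law of the weights.

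We record the strength of the perturbation. Since $w_{bj}\le K$ and $\mathbb P(\bar\xi_b<1/2)\le e^{-cK}$, we have ${\rm Var}(w_{bj})\to v$. The weights in a column are exchangeable and sum to $K$. The shift in the conditional mean of $\varepsilon$ therefore has variance

$$\delta^2=\frac{{\rm Var}(w_{11})}{K(K-1)}\sum_j\mathbb E_0[\varepsilon\mid\varepsilon\in J_j]^2=\frac{v+o(1)}K,$$

and the strength is $\tau=\delta^2/B$. With $\mu=n/(BK)$ denoting the mean number of observations per cell,

$$n\tau\asymp\mu,\qquad N\asymp n\min(1,\mu),\qquad NK\asymp n\min(K,n/B).\tag{2}$$

We study the pointwise risk and the minimax mean integrated squared error

$$\mathcal R_n=\inf_{\hat f}\sup_{f\in\Sigma(\beta,L)}\mathbb E_\Xi\mathbb E_{\xi,f}\|\hat f-f\|_2^2 .$$

Without perturbation, both have order $n^{-2\beta/(2\beta+1)}$ [17].

## 3 Upper Bounds under the Partition Model

### 3.1 The collision estimator

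For a candidate function $g$, *cell $(b,j)$ of $g$* is the set $\{(x,y):x\in I_b,\ y-g(x)\in J_j\}$. We use only the central bins, indexed by $\mathcal C=\{j:J_j\subset[-\frac12,\frac12]\}$.

Fix a sufficiently small constant $\mu_0>0$ and put $\nu=\min(\mu/4,\mu_0)$. Split off disjoint subsamples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ whose sizes are independent Poisson variables with means $\nu BK$, $\nu BK$ and $n/4$. If the sizes sum to more than $n$, return $0$.

Let $h=1/\lceil(NK)^{1/(\beta+1)}\rceil$ and partition $[0,1]$ into windows of length $h$. For each window $W$, let $I$ be the union of the columns that meet $W$, and proceed as follows.

1. **Align.** Let $\mathcal G\subset\Sigma(\beta,L)$ be a smallest $(K\log n)^{-1}$-net of $\Sigma(\beta,L)$ in the supremum norm on $I$. Choose $\hat g\in\mathcal G$ to maximize the number $U(g)$ of central cells of $g$ over $I$ that contain at least two points of $\mathcal D_1$.

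2. **Mark.** For $I_b\subset I$ and $j\in\mathcal C$, set $s_{bj}=1$ if cell $(b,j)$ of $\hat g$ contains a point of $\mathcal D_2$, and $s_{bj}=0$ otherwise.

3. **Refit.** Let $\mathcal P$ be a finite $h^\beta$-net, in the supremum norm on $W$, of the polynomials of degree at most $\ell$ bounded by $L+1$ on $W$. Let $M(p)$ count the points of $\mathcal D_3$ over $W$ that lie in a cell $(b,j)$ of $p$ with $s_{bj}=1$. On $W$, define $\hat f_n$ to be a maximizer of $M$ over $\mathcal P$.

### 3.2 Convergence rate

**Theorem 3.1.** *If*

$$N\ge K^{1/\beta}(\log n)^4,\tag{3}$$

*then*

$$\sup_{x_0\in[0,1]}\ \sup_{f\in\Sigma(\beta,L)}\mathbb E_\Xi\mathbb E_{\xi,f}\big[(\hat f_n(x_0)-f(x_0))^2\big]\le C\,(NK)^{-\frac{2\beta}{\beta+1}}.$$

The proof is in Appendix A. Misaligned cells average neighboring weights, and averaging reduces the number of collisions. The Gaussian quantiles are unevenly spaced, so a shift by a whole bin does not restore the alignment. Step 1 therefore finds the bands. The marks do not estimate individual weights consistently, but they are positively correlated with the weights. This gives the mean of $M$ a corner at $f$, which produces the fast rate.

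By (2), $NK\gtrsim n^{1+\eta}$, so the bound is always $o(1/n)$.

**Corollary 3.1.** *If $n\tau$ is bounded away from zero, then (3) holds and the risk is $O\big((nK)^{-2\beta/(\beta+1)}\big)$.*

Indeed, in this case $N\asymp n$ and $K=O(n)$, while $\beta>1$.

## 4 Minimax Lower Bounds under the Partition Model

### 4.1 Optimality of the rate

**Theorem 4.1.** *For every $x_0\in[0,1]$,*

$$\inf_{\hat f}\sup_{f\in\Sigma(\beta,L)}\mathbb E_\Xi\mathbb E_{\xi,f}\big[(\hat f(x_0)-f(x_0))^2\big]\ge c\,(NK)^{-\frac{2\beta}{\beta+1}}.$$

*The same lower bound holds for $\mathcal R_n$.*

The theorem follows from the next lemma by standard testing arguments. Both are proved in Appendix B.

**Lemma 4.1 (Total variation scaling).** *For all $f,g\in\Sigma(\beta,L)$,*

$${\rm TV}(\bar P^n_f,\bar P^n_g)\le CNK\|f-g\|_1.$$

The lemma has $N$ rather than $n$ because of exchangeability. Given all the other observations, the density of one error has no jump between two empty cells.

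### 4.2 The threshold

Put $h_0=n^{-1/(2\beta+1)}$ and

$$\theta=\int_0^{h_0}\frac{du}{1+Ku^{\beta-1}/B}.$$

**Theorem 4.2.** *Suppose that $N\le K^{1/\beta}$.*

*(a) We have $\mathcal R_n\ge c\min\big\{n^{-2\beta/(2\beta+1)},\,(N\log^5n)^{-2\beta}\big\}$.*

*(b) If $N(K^{-1/\beta}+\theta)\le(\log n)^{-10}$, then $\mathcal R_n\asymp n^{-2\beta/(2\beta+1)}$.*

The ratio of $N^{-2\beta}$ to the rate in Theorem 3.1 is $(K/N^\beta)^{2\beta/(\beta+1)}$. Part (a) therefore shows that (3) is necessary for that rate, up to logarithms, for every $B$.

The proof is in Appendix C. For part (b), we add to each hypothesis a random function that oscillates at all scales between $1/K$ and $h_0$. This function is negligible for the loss, but it hides the bands. The term $K^{-1/\beta}$ controls information about their position, and $\theta$ controls information about their slope within a column.

## 5 Explicit Rates

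Let $B\asymp n^\alpha$ and $K\asymp n^\gamma$, with $0\le\alpha<1$ and $\gamma>0$. Define

$$\gamma^\star=\frac{(2-\alpha)\beta}{\beta+1},\qquad\alpha_\beta=\min\Big\{\frac{3\beta-1}{4\beta+2},\ \frac2{\beta+2}\Big\}.$$

**Corollary 5.1.** *If $\gamma<\gamma^\star$, then*

$$\mathcal R_n\asymp n^{-\frac{2\beta}{\beta+1}\min(1+\gamma,\ 2-\alpha)}.$$

*If $\gamma>\gamma^\star$ and $\alpha\le\alpha_\beta$, then $\mathcal R_n\asymp n^{-2\beta/(2\beta+1)}$.*

*Proof.* We have $\gamma^\star>1-\alpha$ and $N\asymp n^{\min(1,\,2-\alpha-\gamma)}$. Thus $NK^{-1/\beta}$ is of the order of a positive power of $n$ for $\gamma<\gamma^\star$, and of a negative power for $\gamma>\gamma^\star$. The first claim follows from Theorems 3.1 and 4.1.

For $\beta\le2$ we have $\theta\le C(B/K)h_0^{2-\beta}\log n$. For $\beta>2$ we have $\theta\le C(B/K)^{1/(\beta-1)}$. In each case the exponent of $n$ in the resulting bound on $N\theta$ is strictly decreasing in $\gamma$. At $\gamma=\gamma^\star$ it is nonpositive exactly when $\alpha\le\alpha_\beta$. Theorem 4.2(b) gives the second claim. ∎

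For $\beta=2$ and $B\asymp\sqrt n$, the corollary covers every $\gamma\neq1$. Clean data give $n^{-4/5}$.

| $K$ | Order of $n_{\rm eff}$ | Upper bound of [13] | Order of $\mathcal R_n$ |
|---|---|---|---|
| $n^{1/4}$ | $n^{3/4}$ | $n^{-3/5}$ | $n^{-5/3}$ |
| $n^{1/2}$ | $n$ | $n^{-4/5}$ | $n^{-2}$ |
| $n^{0.99}$ | $n$ | $n^{-4/5}$ | $n^{-2}$ |
| $n^{1.01}$ | $n$ | $n^{-4/5}$ | $n^{-4/5}$ |

In both of the last two rows $n_{\rm eff}/n\to1$, so the effective sample size gives no sign of the transition.

## 6 Discussion

The partition model and the correlated noise model can have the same variance scale and the same correlation kernel. The first can nevertheless be polynomially easier than clean regression, while the second never is. These second-moment quantities describe linear smoothers, but they do not determine how much information a perturbed dataset contains.

The gain uses specific features of the partition model. The bins are attached to the residual, and our estimator knows the baseline noise law and the numbers of bins. Its first step is an exhaustive search. We therefore regard Theorem 3.1 as a statement about the information in the model rather than as a practical procedure.

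Some cases remain open. We have not treated $\beta\le1$ or the logarithmic window around the threshold. For $\alpha>\alpha_\beta$, there is also a range of $\gamma$ just above $\gamma^\star$ where Theorem 4.2(a) rules out the fast rate but we do not identify the correct one. In that range it may be possible to learn the slope of the bands without learning their position.

## A Proof of the Upper Bound (Theorem 3.1)

Throughout the appendices, $\lambda=\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$, uniformly in $f$ and $W$. Until $\mu_0$ is fixed in Section A.3, the constants $c$ and $C$ do not depend on it, and $n$ is large depending on $\mu_0$.

The Poisson sizes sum to at most $n$ w.o.p. We may therefore treat $\mathcal D_1,\mathcal D_2,\mathcal D_3$ as independent Poisson processes given $\xi$.

Put $T=2L+1$ and $\omega(t)=\min(K|t|,1)$. For vectors indexed by bins, let $\langle u,u'\rangle=|\mathcal C|^{-1}\sum_{j\in\mathcal C}u_ju'_j$, with associated norm $\|\cdot\|$. Note that $|\mathcal C|\asymp K$. Define

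$$\pi_{jk}(t)=KP_0^\varepsilon\big((J_j+t)\cap J_k\big),\qquad m_{bj}(t)=\sum_k\pi_{jk}(t)w_{bk},\qquad\bar m_{bj}(g)=B\int_{I_b}m_{bj}\big(g(x)-f(x)\big)\,dx.$$

Then $m_b(0)=w_b$, and cell $(b,j)$ of $g$ has $P_{\xi,f}$-probability $\bar m_{bj}(g)/(BK)$.

We use three elementary facts.

- The bins that meet $[-T-1,T+1]$ have length of order $1/K$. For $|t|\le T$, the matrix $(\pi_{jk}(t))_{j\in\mathcal C,\,k\le K}$ thus has bounded entries and boundedly many nonzero entries in each row and column. We call this the *band property*.

- Every bin is longer than $1/K$. Hence, for $j\in\mathcal C$ and $0\le t\le1/K$,
$$m_{bj}(\pm t)-w_{bj}=Kt\,\phi(q_j)(w_{b,j\pm1}-w_{bj})+O\big(t(w_{bj}+w_{b,j\pm1})\big).\tag{4}$$

- Let $\|p\|_V$ be the supremum norm on an interval $V$. By Markov's inequality for derivatives, a polynomial $p$ of degree at most $\ell$ satisfies $|p|\ge\|p\|_V/2$ on a fixed proportion of $V$. Hence
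$$\int_V\omega(p(x))\,dx\ge c|V|\,\omega(\|p\|_V).\tag{5}$$

### A.1 Misalignment flattens the weights

**Lemma A.1.** *Let $r_j(t)=\sum_k\pi_{jk}(t)$. For $|t|\le T$,*

$$F(t):=\frac1{|\mathcal C|}\sum_{j\in\mathcal C}\Big(r_j(t)^2+v\sum_k\pi_{jk}(t)^2\Big)\le1+v-c\,\omega(t)^2.$$

*Proof.* We have $r_j(t)=K\int_{J_j}e^{-zt-t^2/2}\phi(z)\,dz$. Jensen's inequality and the symmetry of the central bins give

$$\|r(t)\|^2\le e^{-t^2}\cosh t\le e^{-t^2/2}.$$

Also $\sum_k\pi_{jk}^2\le r_j^2$. This proves the claim for $|t|\ge t_0$, for any fixed $t_0>0$. By symmetry it remains to consider $0<t<t_0$.

Put $u_j=K\Phi(q_j+t)$. Then $\pi_{jk}(t)$ is the length of $[u_{j-1},u_j]\cap[k-1,k]$, and $u_j-u_{j-1}=r_j(t)$. Consider the indices with $J_j\subset[\frac14,\frac12]$, of which there are at least $K/12$. For small $t_0$ they satisfy $t/8\le1-r_j(t)\le t$. Along these indices, $u_j-j$ therefore decreases in steps between $t/8$ and $t$.

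Let $a=c_0\omega(t)$. The number of these indices for which $u_j$ is within $a$ of an integer is at most

$$(Kt+2)(16a/t+1)\le(48c_0+t_0)K+2.$$

Choose $c_0$ and $t_0\le c_0/2$ so small that this is at most $K/24$. For large $K$ we also have $t\le a/2$.

For each of the remaining indices, $[u_{j-1},u_j]$ has length at least $1-a/2$. The integer $\lfloor u_j\rfloor$ cuts it into pieces of lengths at least $a$ and $a/2$. Thus $\sum_k\pi_{jk}^2\le r_j^2-a^2$ for at least $K/24$ indices, which proves the lemma. ∎

**Lemma A.2.** *W.o.p., the following hold for all $b$ and all $|t|\le T$.*

1. *$\max_kw_{bk}\le\lambda^2$ and $\sum_kw_{bk}^4\le CK$.*
2. *$\|w_b\|^2=1+v+o(1)$ and $\|m_b(t)\|^2\le1+v-c\,\omega(t)^2+o(1)$.*
3. *$\langle w_b,u_b^\pm\rangle\ge c$, where $u^\pm_{bj}=\phi(q_j)(w_{bj}-w_{b,j\pm1})$.*
4. *$\sum_{j\in\mathcal C}m_{bj}(t)^4\le CK$ and $\|m_b(t)-w_b\|\le C\omega(t)$.*

*Proof.* Truncate the $\xi_{bk}$ at $\lambda^2/2$. W.o.p. this changes none of them, and it changes their first four moments by $o(1)$.

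First use $\xi$ in place of $w$. Up to $o(1)$, the mean of $\|m_b(t)\|^2$ is $F(t)$, where $F(0)=1+v$, and the mean of $\langle w_b,u_b^\pm\rangle$ is at least $v\phi(1/2)$. By the band property, changing one weight changes each of these quantities by at most $C\lambda^8/K$. The same is true of $\bar\xi_b$ and $K^{-1}\sum_k\xi_{bk}^4$. By the bounded differences inequality, each quantity is w.o.p. within $K^{-1/4}$ of its mean.

Take a union bound over $b$ and over a grid of $t$ with mesh $K^{-2}$. The bound extends to all $t$, since $\|m_b(t)\|^2$ is $CK\lambda^4$-Lipschitz. Normalizing by $\bar\xi_b=1+o(1)$ gives parts 1–3. Part 4 follows from part 1 and the band property, together with (4) when $|t|\le1/K$. ∎

From now on we condition on a value of $\xi$ with these properties.

### A.2 The alignment step

**Lemma A.3.** *W.o.p., $\|\bar m_b(\hat g)-w_b\|\le C\sqrt{\mu_0}$ for every column $I_b\subset I$.*

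*Proof.* For fixed $g$, $U(g)$ is a sum of independent Bernoulli variables. We have $\mathbb P({\rm Poisson}(z)\ge2)=z^2/2+O(z^3)$ for all $z\ge0$. Hence Lemma A.2(4) gives

$$\mathbb EU(g)=S\Big(\frac1{B|I|}\sum_{I_b\subset I}\|\bar m_b(g)\|^2+O(\mu_0)\Big),\qquad S=\tfrac12\nu^2B|I||\mathcal C|.$$

Rounding the coefficients of piecewise Taylor polynomials shows that $\log|\mathcal G|\le C\lambda+C\lambda^2K^{1/\beta}|I|$. By (3) and the choice of $h$,

$$NKh^{\beta+1}\asymp1,\qquad Kh^\beta\le\lambda^{-2},\qquad Nh\ge c\lambda^2.\tag{6}$$

If $\nu=\mu/4$, then $S\asymp N|I|\ge\max(c\lambda^2,\lambda^4K^{1/\beta}|I|)$. If $\nu=\mu_0$, then $S\ge c\mu_0^2K$. In both cases $S\ge c\mu_0^2\lambda(\lambda+\log|\mathcal G|)$. Bernstein's inequality and a union bound show that w.o.p. $|U(g)-\mathbb EU(g)|\le\mu_0S$ for all $g\in\mathcal G$.

For the net point $g_0$ nearest to $f$, Lemma A.2(2) and (4) now give $U(g_0)/S\ge1+v-C\mu_0$. Jensen's inequality and Lemma A.2(2) give

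$$U(\hat g)/S\le1+v+C\mu_0-\frac c{|I|}\int_I\omega(\hat g-f)^2 .$$

Since $U(\hat g)\ge U(g_0)$, the average of $\omega(\hat g-f)$ over $I$ is at most $C\sqrt{\mu_0}$.

We claim the same bound for the average over each column. If $h\le1/B$, this holds because $I$ has at most two columns. Otherwise $|I|\le3h$, so on $I$ the function $\hat g-f$ is within $Ch^\beta=o(1/K)$ of a polynomial of degree at most $\ell$. Then (5) gives $\sup_I\omega(\hat g-f)\le C\sqrt{\mu_0}$. Lemma A.2(4) completes the proof. ∎

### A.3 The marking step

Define $\Gamma_b(t)=\langle s_b,m_b(t)\rangle/\nu$.

**Lemma A.4.** *If $\mu_0$ is small enough, then w.o.p., for all $I_b\subset I$ and $|t|\le T$,*

$$\sum_{j\in\mathcal C}s_{bj}(1+w_{b,j-1}+w_{bj}+w_{b,j+1})\le C\nu K,\tag{7}$$

$$c\,\omega(t)\le\Gamma_b(0)-\Gamma_b(t)\le C\,\omega(t).\tag{8}$$

*Proof.* Condition also on a value of $\mathcal D_1$ for which Lemma A.3 holds. The marks are independent, with means $1-\exp(-\nu\bar m_{bj}(\hat g))$. Lemmas A.2(4) and A.3 give $\|\mathbb Es_b/\nu-w_b\|\le C\sqrt{\mu_0}$. Moreover $\nu K\ge\mu_0n^\eta/4$. For any fixed vector $u$ with $\|u\|\le C$ and $\max_j|u_j|\le C\lambda^2$, Bernstein's inequality therefore gives w.o.p.

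$$\langle s_b,u\rangle/\nu=\langle w_b,u\rangle+O(\sqrt{\mu_0}).\tag{9}$$

Taking $u_j=1+w_{b,j-1}+w_{bj}+w_{b,j+1}$ proves (7).

For $0\le t\le1/K$, apply (9) to $u_b^\pm$ and use (4) and (7). This gives

$$\Gamma_b(0)-\Gamma_b(\pm t)=Kt\big(\langle w_b,u_b^\pm\rangle+O(\sqrt{\mu_0})\big).$$

For $1/K\le|t|\le T$, apply (9) to $w_b-m_b(t)$ on a grid of mesh $K^{-2}$. By (7), $\Gamma_b$ is $CK\lambda^2$-Lipschitz, so for all such $t$,

$$\Gamma_b(0)-\Gamma_b(t)=\langle w_b,w_b-m_b(t)\rangle+O(\sqrt{\mu_0}).$$

This inner product is bounded above, and it is at least $\frac12(\|w_b\|^2-\|m_b(t)\|^2)$. In both ranges of $t$, (8) now follows from Lemma A.2 once $\mu_0$ is small. ∎

Fix such a $\mu_0$. Then $n\nu\asymp N$.

### A.4 The refitting step

Condition on marks that satisfy (7) and (8). Let $b(x)$ be the column containing $x$, and put

$$E_b=\bigcup_{j:\,s_{bj}=1}J_j,\qquad R(p)=\{(x,y):x\in W,\ y-p(x)\in E_{b(x)}\}.$$

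Then $M(p)$ counts the points of $\mathcal D_3$ in $R(p)$, and

$$\mathbb EM(p)=\frac{n\nu|\mathcal C|}{4K}\int_W\Gamma_{b(x)}\big(p(x)-f(x)\big)\,dx\le CNh.$$

Choose $p_0\in\mathcal P$ with $\|p_0-f\|_W\le Ch^\beta$. By (8), (5) and (6),

$$\mathbb E[M(p_0)-M(p)]\ge cNh\,\omega(\|p-p_0\|_W)-C.\tag{10}$$

Define $R^+(p,\rho)$ like $R(p)$, with each $E_b$ replaced by its closed $\rho$-neighborhood. It contains $R(p')$ whenever $\|p'-p\|_W\le\rho$. Let $Z(p,\rho)$ be the number of points in $R(p_0)$ minus the number in $R^+(p,\rho)$. If $\|\hat f_n-p\|_W\le\rho$, then $Z(p,\rho)\le0$.

The variable $Z$ is a difference of two independent Poisson variables. Their means sum to the expected number of points in the symmetric difference of the two regions. If this number is at most $Cz$ and $\mathbb EZ\ge cz$, a Chernoff bound gives $\mathbb P(Z\le0)\le e^{-c'z}$.

*Nearby polynomials.* Consider the shell $r\le\|p-p_0\|_W\le2r$, where $C_0h^\beta\le r\le1/(8K)$ and $C_0$ is large. Cover it by a bounded number of balls of radius $\rho=c_1r$ with centers in the shell. For each center $p$, we have $|p-f|+\rho\le1/K$ on $W$. The displaced endpoints of a marked bin thus stay within that bin and its two neighbors.

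By (7), the expected number of points in $R^+(p,\rho)\setminus R(p)$ is at most $Cnh\rho\nu K\le C\rho/h^\beta$. In the same way, the expected number in $R^+(p,\rho)\,\triangle\,R(p_0)$ is at most $Cr/h^\beta$. For small $c_1$ and large $C_0$, (10) gives $\mathbb EZ(p,\rho)\ge cr/h^\beta$. Hence $\hat f_n$ lies in the shell with probability at most $C\exp(-cr/h^\beta)$.

*Distant polynomials.* Cover $\{p\in\mathcal P:\|p-p_0\|_W\ge1/(8K)\}$ by $n^{O(1)}$ balls of radius $\rho=1/(K\lambda^3)$ with centers in this set. By (7) and $w_{bk}\le\lambda^2$, the expected number of points in $R^+(p,\rho)\setminus R(p)$ is at most $Cnh\rho\lambda^2\nu K=o(Nh)$. By (10), the Chernoff bound applies with $z=Nh\ge c\lambda^2$. W.o.p., none of these balls contains $\hat f_n$.

Summing over dyadic shells bounds the contribution of nearby polynomials to $\mathbb E\|\hat f_n-f\|_W^2$ by $Ch^{2\beta}$. All excluded events contribute $o(h^{2\beta})$, because the estimator is bounded and $h^{2\beta}\ge cn^{-4}$. This proves Theorem 3.1. ∎

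## B Proof of the Matching Lower Bound (Theorem 4.1)

Take a smooth bump of height $c_2h^\beta$ and width $h$, centered at $x_0$. For small $c_2$ it lies in $\Sigma(\beta,L)$. By Lemma 4.1, its law is within total variation distance $Cc_2NKh^{\beta+1}\le1/2$ of the law under $f=0$. Le Cam's two-point bound gives pointwise risk at least $ch^{2\beta}$.

For $\mathcal R_n$, place $1/h$ such bumps side by side and switch each on or off. Hypotheses that differ in one bump are again within total variation distance $1/2$. Assouad's lemma gives $\mathcal R_n\ge ch^{-1}h^{2\beta+1}$. Both reductions are in [17, Chapter 2]. ∎

### B.1 Proof of Lemma 4.1

Given the design, the two laws differ by a translation of the error vector by $(d(X_i))_{i\le n}$, where $d=g-f$. By the triangle inequality and translation invariance, it suffices to translate one coordinate at a time.

Fix $i$ and let $b=b(X_i)$. Given the design and the other errors, $\varepsilon_i$ has density $\bar w_j\phi$ on $J_j$, where $\bar w_j$ is the posterior mean of $w_{bj}$. Translating a density by $t$ moves it in $L^1$ by at most $|t|$ times its variation. Hence

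$${\rm TV}(\bar P_f^n,\bar P_g^n)\le\sum_{i=1}^n\mathbb E\Big[|d(X_i)|\Big(\sum_j\bar w_j\int_{J_j}|\phi'|+\sum_{j<K}|\bar w_{j+1}-\bar w_j|\Big)\Big].$$

Condition on $X_i$. Since $\mathbb E\bar w_j=1$, the first inner sum has bounded mean, and $\mathbb E|\bar w_{j+1}-\bar w_j|\le2$.

Let $A_j$ be the event that another observation lies in cell $(b,j)$ or $(b,j+1)$. Off $A_j$, the posterior is symmetric in these two weights, so $\bar w_j=\bar w_{j+1}$. Also $\mathbb P(A_j\mid\xi)\le\mu(w_{bj}+w_{b,j+1})$. Therefore

$$\mathbb E|\bar w_{j+1}-\bar w_j|\le\mathbb E\big[(w_{bj}+w_{b,j+1})\mathbf 1_{A_j}\big]\le\mu\,\mathbb E(w_{bj}+w_{b,j+1})^2\le C\mu.$$

The total variation distance is thus at most $Cn\|d\|_1\{1+K\min(1,\mu)\}$. By (2), this is at most $CNK\|d\|_1$. ∎

## C Proof of the Threshold Result (Theorem 4.2)

Assume $N\le K^{1/\beta}$. If $\mu\ge1$, then $N\asymp n\ge K$, which is impossible for large $n$. Hence $\mu<1$ and $N\asymp n\mu$. It follows that

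$$\mu^2=\frac{n\mu}{BK}\le CK^{1/\beta-1},$$

so $\mu$ is at most a negative power of $n$.

Condition the weights of each column on $\max_jw_{bj}\le\Lambda:=C_1\lambda$. For large $C_1$, this changes the law of the data by $o(1)$ in total variation, uniformly in $f$. The columns remain independent, and the weights within each column remain exchangeable. Write $\tilde P_f$ for the resulting mixture and $\mathbb P_f=P_{0,f}^{\otimes n}$ for the clean law.

Let $G$ be a random function on $\mathbb R$, independent of the weights, with $\mathbb EG=0$ and $\|G\|_\infty\le h_0^\beta/\lambda$. Put $Q_f=\mathbb E_G\tilde P_{f+G}$. Let $D=G-G'$ for an independent copy $G'$, and define

$$\kappa(u)=\frac1{1+K|u|},\qquad H=B\int_0^1\!\int_{y-1/B}^y\kappa\big(D(y)-D(y')\big)\,dy'\,dy\le1.$$

### C.1 A second moment bound

**Lemma C.1.** ${\rm KL}(Q_0\|\mathbb P_0)\le C/h_0+\log\mathbb E\exp(C\lambda^5NH)$.

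*Proof.* Let $\mathcal L$ and $\mathcal L'$ be the one-observation likelihood ratios, relative to the clean law with $f=0$, for independent pairs $(w,G)$ and $(w',G')$. Write $(\mathcal L,\mathcal L')$ for their inner product under that law. Then

$$e^{{\rm KL}(Q_0\|\mathbb P_0)}\le1+\chi^2(Q_0\|\mathbb P_0)=\mathbb E(\mathcal L,\mathcal L')^n\le\mathbb E\exp\{n(\mathcal L,\mathcal L')-n\}.$$

Condition on $G$ and $G'$. Completing the square gives $n(\mathcal L,\mathcal L')=\sum_bw_b^\top A^bw'_b$, where $A^b=n\int_{I_b}a(x)\,dx$ and

$$a_{jk}(x)=e^{G(x)G'(x)}\int\mathbf 1\{y-G(x)\in J_j,\ y-G'(x)\in J_k\}\,\phi\big(y-G(x)-G'(x)\big)\,dy.$$

*Row and column sums.* For $|t|\le1/\lambda$ and every $j$,

$$KP_0^\varepsilon(J_j-t)=e^{-t^2/2}\,\mathbb E_0[e^{t\varepsilon}\mid\varepsilon\in J_j]=1+O(\lambda|t|).$$

Here we used $|e^{t\varepsilon}-1|\le\lambda|t|e^{|\varepsilon|/\lambda}$ and $\mathbb E_0[e^{|\varepsilon|/\lambda}\mid\varepsilon\in J_j]\le(K\mathbb E_0e^{|\varepsilon|})^{1/\lambda}\le C$.

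Every row and column of $a(x)$ therefore sums to $(1+O(h_0^\beta))/K$, and every row and column of $A^b$ sums to $\mu(1+O(h_0^\beta))$. In particular, $\|A^b\|_{\rm op}\le2\mu$. The entries of all the $A^b$ together sum to $n\int_0^1e^{GG'}\le n+C/h_0$.

Put $\tilde w_b=w_b-\mathbf 1$, whose coordinates sum to zero. Then

$$n(\mathcal L,\mathcal L')-n\le\frac C{h_0}+\sum_be_b^\top\tilde w_b+\sum_be_b'^\top\tilde w'_b+\sum_b\tilde w_b^\top A^b\tilde w'_b,\tag{11}$$

where $e_b$ and $e_b'$ are the vectors of row and column sums minus $\mu$. In Euclidean norm,

$$\sum_b(|e_b|^2+|e'_b|^2)\le CBK\mu^2h_0^{2\beta}=C\mu/h_0.$$

*Averaging over the weights.* Given its unordered values, $\tilde w_b$ is a uniform permutation of numbers in $[-\Lambda,\Lambda]$ with mean zero. Such a vector is negatively associated [11]. In particular, $\mathbb E\prod_j\varphi_j(\tilde w_{bj})\le\prod_j\mathbb E\varphi_j(\tilde w_{bj})$ for nonnegative functions $\varphi_j$ that are all nondecreasing or all nonincreasing. Split a vector $u$ into its positive and negative parts, and apply the Cauchy–Schwarz inequality and Hoeffding's lemma. This gives

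$$\mathbb E\exp(u^\top\tilde w_b)\le\exp(\Lambda^2|u|^2).\tag{12}$$

Let $Z$ be an independent standard Gaussian vector. Two applications of (12) give

$$\begin{aligned}\mathbb Ee^{3\tilde w_b^\top A^b\tilde w_b'}&\le\mathbb Ee^{9\Lambda^2|A^b\tilde w_b'|^2}=\mathbb Ee^{\sqrt{18}\Lambda Z^\top A^b\tilde w_b'}\\&\le\mathbb Ee^{18\Lambda^4|(A^b)^\top Z|^2}\le e^{36\Lambda^4\|A^b\|_F^2}.\end{aligned}$$

The last step is valid because $\Lambda^4\|A^b\|_{\rm op}^2\to0$. Apply Hölder's inequality to the three sums in (11), and use $\Lambda^2\mu\to0$. We obtain

$$\mathbb E\big[e^{n(\mathcal L,\mathcal L')-n}\mid G,G'\big]\le\exp\Big(\frac C{h_0}+C\lambda^4\sum_b\|A^b\|_F^2\Big).\tag{13}$$

*The Frobenius norms.* Fix $x,x'$ and let $\Delta=|D(x)-D(x')|\le1$. If $a_{jk}(x)a_{jk}(x')>0$, then both $D(x)$ and $D(x')$ lie in the interval $J_k-J_j$. One of $J_j,J_k$ must then have length at least $\Delta/2$.

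All but two bins lie in $[-\sqrt{2\log K},\sqrt{2\log K}]$, so at most $\min(K,C\lambda/\Delta)$ bins are this long. Each corresponding row or column contributes at most $4/K^2$ to $\sum_{j,k}a_{jk}(x)a_{jk}(x')$. This sum is therefore at most $C\lambda\kappa(\Delta)/K$. Integrating over $x,x'$ in the same column gives

$$\sum_b\|A^b\|_F^2\le C\lambda\frac{n^2}{KB}H\le C\lambda NH.$$

Substituting into (13) and averaging over $G,G'$ proves the lemma. ∎

### C.2 A prior that hides the bands

Let $\psi$ be smooth, supported on $[0,6]$, nondecreasing on $[0,3]$, and such that $\psi'\ge1$ on $[1,3]$. Define

$$G(x)=\lambda^{-2}\sum_s\sum_{k\in\mathbb Z}s^\beta\zeta_{sk}\,\psi(x/s-k).\tag{14}$$

Here $s$ ranges over the powers of two in $[1/K,h_0]$, and the $\zeta_{sk}$ are independent ${\rm Unif}[-1,1]$ variables. There are $O(\lambda)$ scales, and each contributes $O(\lambda^{-2})$ to the Hölder norm. Hence $G\in\Sigma(\beta,L/2)$ on $[0,1]$, and $\|G\|_\infty\le h_0^\beta/\lambda$.

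**Lemma C.2.** *Under the condition of Theorem 4.2(b), for every fixed $C_2$ and all large $n$, the prior (14) satisfies*

$$\log\mathbb E\exp(C_2\lambda^5NH)\le2/h_0.$$

*Proof.* For $z\in[0,1/B)$, let $y_z$ be the largest point of $z+\mathbb Z/B$ that does not exceed $y$. Put $V_z(y)=\kappa(D(y)-D(y_z))$. Then $H$ is the average over $z$ of $\int_0^1V_z$. By Jensen's inequality, it suffices to prove the bound with $\int_0^1V_z$ in place of $H$, for each fixed $z$.

Let $\mathcal F_x$ be generated by the coefficients of $G$ and $G'$ with $ks<x$. The process $V_z$ is adapted to this filtration. We claim that, for $u=y-x\in(0,h_0]$ and $\rho=y-y_z$,

$$\mathbb E[V_z(y)\mid\mathcal F_x]\le C\lambda^3\{\kappa(u^\beta)+\kappa(u^{\beta-1}\rho)\}.\tag{15}$$

If $u<6/K$, this holds because $\kappa(u^\beta)\ge1/7$. Otherwise, choose a scale $s\in(u/6,u/3]$ and the integer $k$ with $2\le y/s-k<3$. Then $ks>x$, so $\zeta_{sk}$ is independent of $\mathcal F_x$. By the choice of $\psi$, its coefficient in $D(y)-D(y_z)$ is at least

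$$\lambda^{-2}s^{\beta-1}\min(s,\rho)\ge c\lambda^{-2}u^{\beta-1}\min(u,\rho).$$

For $\zeta\sim{\rm Unif}[-1,1]$ and $0<a\le1$,

$$\sup_t\mathbb E\kappa(t+a\zeta)=\frac{\log(1+Ka)}{Ka}\le C\lambda\kappa(a).\tag{16}$$

Integrating over $\zeta_{sk}$ with all other coefficients fixed proves (15).

Now integrate (15) over $u\in[0,h_0]$. Since $\beta>1$, we have $\int_0^\infty\kappa(u^\beta)\,du\le CK^{-1/\beta}$. For the second term, note that $\rho$ runs once through $[0,1/B)$, preserving Lebesgue measure, on each $u$-interval of length $1/B$.

On $[0,1/B]$, the inequality $\kappa(u^{\beta-1}\rho)\le\kappa(u^\beta)+\kappa(\rho^\beta)$ bounds the integral by $CK^{-1/\beta}$. On $[i/B,(i+1)/B]$, with $1\le i\le Bh_0$, (16) bounds it by $C\lambda B^{-1}\kappa\big((i/B)^{\beta-1}/B\big)$. By monotonicity, these last bounds sum to at most $C\lambda\theta$. Hence $\tilde V=C_2\lambda^5NV_z$ satisfies, for every $x$,

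$$\mathbb E\Big[\int_x^{x+h_0}\tilde V(y)\,dy\,\Big|\,\mathcal F_x\Big]\le C\lambda^9N(K^{-1/\beta}+\theta)\le\frac12 .$$

We finish with Khas'minskii's argument. Expand

$$\exp\Big(\int_x^{x+h_0}\tilde V\Big)=\sum_{m\ge0}\ \int_{x<y_1<\dots<y_m<x+h_0}\tilde V(y_1)\cdots\tilde V(y_m)\,dy_1\cdots dy_m.$$

Conditioning successively on $\mathcal F_{y_{m-1}},\dots,\mathcal F_{y_1},\mathcal F_x$ bounds the conditional mean of the $m$th term by $2^{-m}$. The conditional mean of the sum is thus at most $2$. Iterating over $\lceil1/h_0\rceil$ consecutive intervals proves the lemma. ∎

### C.3 Completing the proof

For part (a), take $G=0$ and $m_0=\max(1/h_0,\lambda^5N)$. For part (b), take $G$ from (14) and $m_0=1/h_0$. In both cases, the preceding lemmas give ${\rm KL}(Q_0\|\mathbb P_0)\le Cm_0$.

Let $m=\lceil C_3m_0\rceil$, with $C_3$ large. The Varshamov–Gilbert construction with $m$ disjoint bumps [17, Section 2.6] provides at least $e^{cm}$ functions $f_i\in\Sigma(\beta,L/2)$. They satisfy $\|f_i\|_2\le Cm^{-\beta}$, and their pairwise $L^2$ distances are at least $cm^{-\beta}$.

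Under $Q_{f_i}$, the conditional mean of $Y$ given $X$ is $f_i(X)$. Subtracting $f_i$ from the responses also shows that ${\rm KL}(Q_{f_i}\|\mathbb P_{f_i})={\rm KL}(Q_0\|\mathbb P_0)$. Therefore

$${\rm KL}(Q_{f_i}\|\mathbb P_0)={\rm KL}(Q_0\|\mathbb P_0)+\frac n2\|f_i\|_2^2\le Cm_0,$$

with $C$ independent of $C_3$. For large $C_3$, Fano's inequality shows that every test among the $Q_{f_i}$ has average error probability at least $1/2$. Removing the conditioning on the weights changes this probability by $o(1)$.

Each $f_i+G$ lies in $\Sigma(\beta,L)$, and $\|G\|_\infty=o(m^{-\beta})$. An estimator within a small multiple of $m^{-\beta}$ of $f_i+G$ would therefore identify $i$. Hence $\mathcal R_n\ge cm_0^{-2\beta}$, which proves both lower bounds.

For the upper bound in part (b), we use the variance decomposition of [13] with a projection estimator. Let $(\varphi_k)$ be an orthonormal basis of the piecewise polynomials of degree at most $\ell$ on $\lceil1/h_0\rceil$ equal intervals. The estimate $n^{-1}\sum_iY_i\varphi_k(X_i)$ of $\int f\varphi_k$ is unbiased under $\bar P^n_f$. Its sampling variance is at most $(L^2+1)/n$, and its distributional variance is

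$$\delta^2\sum_b\Big(\int_{I_b}\varphi_k\Big)^2\le\tau\le C/n.$$

The projection estimator thus has integrated risk at most $C\{h_0^{2\beta}+1/(nh_0)\}\le Cn^{-2\beta/(2\beta+1)}$. ∎
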